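# Same Seed, Same Sample: Parallelizing Diffusion Models via Autospeculative Picard Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once its random seed is fixed, a diffusion sampler is a long deterministic computation. Speculative methods shorten it for arbitrary data, but the fastest of them preserve only the law of the output. Picard iteration preserves the output itself, but its guarantees require a Lipschitz score. We obtain both properties at once. Our algorithm, *Autospeculative Picard iteration* (ASP), performs Picard updates up to the first step at which a likelihood ratio exceeds 2, and autospeculates beyond that step. For every $d$-dimensional distribution with finite second moments, ASP computes the sequential DDPM trajectory of the given seed to accuracy $\epsilon$ in $\widetilde O(\sqrt d)+\log_2(1/\epsilon)$ parallel rounds. The exceptional seeds have probability controlled by the DDPM's own KL error bound. For masked diffusion, and for discrete diffusions such as SEDD, the same algorithm returns exactly the sequential output in $\widetilde O(\sqrt d)$ expected rounds. The best previous bound of this kind was $\widetilde O(d^{2/3})$ and covered only masked models.

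## 1 Introduction

A standard diffusion sampler makes $\widetilde O(d)$ consecutive model calls to generate a $d$-dimensional sample (Benton et al., 2024). There are two main ways to spread these calls over parallel hardware.

The first is Picard iteration (Shih et al., 2023), known for tokens as Jacobi decoding. It draws all the noise in advance, guesses the whole trajectory, and repeatedly recomputes every step from the previous guess. Its fixed point is the trajectory that the sequential sampler would produce from the same noise. We call such a method *seed-exact*. This property is needed whenever the map from noise to sample is the object of interest, for example in reproducing an output, optimizing over seeds, or generating distillation targets. Existing analyses, however, pay for the worst-case Lipschitz constant of the denoiser. For data in $[-1,1]^d$ that constant can equal $d$, and then they give no speedup.

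The second is autospeculation (Hu et al., 2025). The increments of a reparametrized DDPM are exchangeable, so the current prediction is a good draft for later steps. Verifying these drafts gives $\widetilde O(d^{2/3})$ rounds with no smoothness assumption, and Anari et al. (2025) improved this to $\widetilde O(\sqrt d)$. Both algorithms use rejection sampling, which changes the sample attached to each seed.

We show that the sequential computation itself can be carried out in $\widetilde O(\sqrt d)$ rounds. The starting point is that a denoiser has small sensitivity *on average along the true process*. Picard iterates do not follow the true process, and can leave the region where this average says anything. We use autospeculation to keep them inside it.

Our results are as follows.

**A Seed-Exact Algorithm:** ASP adds a single rule to Picard iteration. It uses no draft model, no extra randomness and no knowledge of the data distribution.

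**Picard Iteration without Smoothness:** For DDPMs, ASP converges geometrically after $\widetilde O(\sqrt d)$ rounds under a second-moment assumption. The dimension can be replaced by the mutual information between the data and the final state. The result also covers trained models whose error is uniformly small and $O(\sqrt d)$-Lipschitz.

**Token-for-Token Guarantees:** For masked models, we improve the seed-exact bound of Anari, Gao and Rubinstein (2024) from $\widetilde O(d^{2/3})$ to $\widetilde O(\sqrt d)$. We prove the same bound for a class of discrete diffusions that includes SEDD, to which Hu et al. proposed extending their framework.

### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathsf{Ent}$ for Shannon entropy. The Hellinger distance is defined by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathsf{TV}\le H$ and $H^2\le\min\{2,\mathsf{KL}\}$. A *block* $(a,b]$ is the set $\{a+1,\dots,b\}$. The symbol $\lesssim$ hides universal constants, $C$ denotes such a constant, and $\widetilde O$ hides logarithmic factors. Arithmetic is exact.

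## 2 Related Work

Fixed-point evaluation of samplers was proposed by Wiggers and Hoogeboom (2020) and Song et al. (2021), and applied to diffusion models by Shih et al. (2023). The guarantees of H. Chen et al. (2024), Gupta et al. (2024) and Anari, Das and Haqi (2026) rest on a uniformly Lipschitz drift. Yao et al. (2026) study Picard iteration for discrete $\tau$-leaping. Related iterations parallelize Glauber dynamics under bounded influence (Liu and Yin, 2022) and Metropolis chains for smooth log-concave targets (Grazzi and Zanella, 2025).

The closest seed-exact result for arbitrary distributions is that of Anari, Gao and Rubinstein (2024). They combine shared randomness with autospeculation for any-order autoregressive models, and show that $d^{2/3}$ is essentially tight for their algorithm. Hu et al. (2025) brought autospeculation to DDPMs, and De Bortoli et al. (2025) independently proposed the same draft. We use this draft unchanged.

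If only the output law matters, $\widetilde O(\sqrt d)$ rounds suffice for Gaussian and masked models (Anari et al., 2025). F. Chen et al. (2026) even achieve $\widetilde O(\sqrt d)$ total queries in the Gaussian case, by simulating a different reverse process. Neither algorithm reproduces the standard sampler's output. Our count of bad blocks in a binary tree follows the accounting of Anari et al. The principle that the time integral of the posterior covariance norm is $\widetilde O(\sqrt d)$ is also central to F. Chen et al.

For uniform discrete diffusion, Chen and Wang (2026) obtain $\widetilde O(\sqrt d)$ queries on random empirical measures. Lower bounds of $\widetilde\Omega(d^{1/3})$ rounds are known for masked models (Anari, Gao and Rubinstein, 2024) and for mean-square accurate Gaussian scores (Kou and Wang, 2026).

## 3 Diffusion Samplers as Functions of Their Seeds

A *sequential sampler* has kernels $p_i(\cdot\mid x_{<i})$ and independent seeds $\omega_1,\dots,\omega_K$. It computes
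$$x_i=\phi_i(\omega_i,w_i^*),\qquad w_i^*=p_i(\cdot\mid x_{<i}),$$
where $\phi_i(\omega_i,p)$ has law $p$. The model call that gives $p_j$ also gives *speculations* $p_{i|j}(\cdot\mid x_{<j})$ for all $i\ge j$, with $p_{j|j}=p_j$. On contexts of probability zero, the model may return any fixed distribution. We consider three samplers.

**DDPMs.** Like Hu et al., we work in Stochastic Localization (SL) coordinates, which reparametrize the DDPM (Eldan, 2013; Montanari, 2023). Let $m(t,y)$ and $\Sigma(t,y)$ be the mean and covariance of
$$\mu_{t,y}(dx)\propto e^{\langle y,x\rangle-t|x|^2/2}\mu(dx).$$
The SL process $\bar y_t=tX+W_t$, with $X\sim\mu$, solves $d\bar y_t=m(t,\bar y_t)\,dt+dB_t$. Given a model $g\approx m$ and times $0=t_0<\dots<t_K=T$, the sampler is
$$y_0=0,\qquad y_i=y_{i-1}+\eta_i\,g(t_{i-1},y_{i-1})+\sqrt{\eta_i}\,\xi_i,\qquad \eta_i=t_i-t_{i-1}. \tag{1}$$
Its seeds are the standard Gaussians $\xi_i$, and $x_i=y_i-y_{i-1}$. The speculation $p_{i|j}$ uses the frozen drift $g(t_{j-1},y_{j-1})$ at step $i$.

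**Masked diffusion.** Let $X\sim\mu$ on $[q]^d$, and draw a uniformly random order $\pi$ in advance. Then $K=d$, and $p_{i|j}$ is the law of $X_{\pi(i)}$ given $X_{\pi(1)}=x_1,\dots,X_{\pi(j-1)}=x_{j-1}$. Tokens are drawn by the Gumbel-max rule
$$\phi(\omega,p)=\arg\min_{c\in[q]}\ \omega(c)/p(c),\qquad \omega(c)\ \text{i.i.d. }\mathrm{Exp}(1). \tag{2}$$

**Continuous-time discrete diffusion.** Start from $Y_0=X\sim\mu$ on $[q]^d$, and noise the coordinates independently with a generator $G$. Put $P_t=e^{tG}$. We assume that for some $\kappa\ge1$ and all $x,c,t$,
$$\sum_{c'\ne c}P_t(x,c')\,G(c',c)\le r(t)\,P_t(x,c),\qquad r(t)=\kappa(1+1/t). \tag{3}$$
This is a condition on the noise only. It holds with $\kappa=1$ if coordinates are resampled at unit rate from a fixed law $\nu$, since then $P_t(x,c)\ge(1-e^{-t})\nu(c)$. This includes the uniform and absorbing versions of SEDD (Lou et al., 2024).

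The model returns $m_l(t,y)=\mathsf{Law}(X_l\mid Y_t=y)$ for every coordinate $l$. In reverse time, coordinate $l$ jumps to $c\neq y_l$ at rate
$$\sum_x m_l(t,y)(x)\,\frac{P_t(x,c)\,G(c,y_l)}{P_t(x,y_l)} \tag{4}$$
(Campbell et al., 2022). Uniformization simulates this process exactly from time $T$ down to a time $t_{\min}>0$ (Chen and Ying, 2024). Draw $Y_T$ in advance, along with a Poisson clock of rate $r(t)$ for each coordinate. Each ring is one step. It writes $c\ne y_l$ with probability (4) divided by $r(t)$, and otherwise rewrites $y_l$. The written symbol is the token, drawn by (2). The speculation $p_{i|j}$ is the rule of ring $i$, applied to the state and model output seen at ring $j$.

## 4 Autospeculative Picard Iteration

ASP keeps a guess $v_i^k$ for each of the distributions $w_i^*$.

> **Algorithm 1: Autospeculative Picard iteration (ASP)**
>
> **Input:** seeds $\omega_1,\dots,\omega_K$. Set $v_i^0=p_{i|1}$ for all $i$.
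>
> **For** $k=0,1,2,\dots$, do the following for all $i$ in parallel.
> 1. *Draft:* $x_i^k=\phi_i(\omega_i,v_i^k)$.
> 2. *Call the model:* $w_i^k=p_i(\cdot\mid x^k_{<i})$. If $w^k=v^k$, return $x^k$.
> 3. *Find the cut:* compute $\ell_i^k=\prod_{j\le i}v_j^k(x_j^k)/w_j^k(x_j^k)$, and let $\tau_k=\inf\{i:\ell_i^k>2\}$.
> 4. *Update:* $v_i^{k+1}=w_i^k$ if $i\le\tau_k$, and $v_i^{k+1}=p_{i|\tau_k}(\cdot\mid x^k_{<\tau_k})$ if $i>\tau_k$.

Here $\inf\emptyset=\infty$. Forcing $\tau_k=\infty$ gives ordinary Picard iteration. The ratio $\ell^k$ is never used to accept or reject a sample. It only decides which model outputs to trust.

Before the cut, the draft is at most twice as likely under the guesses as under the sampler. Average-case bounds for the sampler therefore transfer to the trusted part of *every* iterate, at the cost of a factor 2. This holds however poor the earlier iterates were.

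**Parallelization in Algorithm 1:** A round makes $K$ simultaneous model calls. The remaining work consists of prefix operations and minimizations, and has polylogarithmic depth.

## 5 Theoretical Guarantees

Correctness requires nothing of the model.

**Proposition 1 (Correctness).** *If $v_i^k=w_i^*$ for all $i\le a$, then $v_i^{k+1}=w_i^*$ for all $i\le a+1$. ASP returns within $K$ iterations, and its output is the sequential trajectory.*

*Proof.* The hypothesis gives $x^k_{\le a}=x_{\le a}$. Hence $w_i^k=w_i^*$ for $i\le a+1$ and $\ell_i^k=1$ for $i\le a$, so $\tau_k\ge a+1$. This proves the first claim. Since $v_1^0=w_1^*$, we get $v^{K-1}=w^{K-1}=w^*$. Finally, $w^k=v^k$ means that $x^k$ satisfies the sequential recursion. ∎

We next state our main result, proved in Appendix C. Fix any scale $t_*\in(0,T]$. Suppose the model error satisfies
$$|g(t,y)-m(t,y)|\le\frac{\varepsilon}{\sqrt{t+t_*}},\qquad \mathrm{Lip}_y\big(g(t,\cdot)-m(t,\cdot)\big)\le\frac{\Lambda}{t+t_*}. \tag{5}$$
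An exact denoiser has $\varepsilon=\Lambda=0$. Let $V(t)=\mathbb E\,\mathsf{Tr}\,\Sigma(t,\bar y_t)$, and define
$$\lambda=\log\Big(1+\frac T{t_*}\Big),\qquad \mathsf J=t_*V(0)+2I(X;\bar y_T),$$
$$\mathcal E=\sum_{i=1}^K\eta_i\Big(V(t_{i-1})-V(t_i)+\frac{\varepsilon^2}{t_{i-1}+t_*}\Big).$$
The quantity $\mathcal E$ is the usual Girsanov bound on the KL error of the sequential sampler (1).

**Theorem 2 (Seed-Exact Parallelization of DDPMs).** *Let $\mu$ have finite second moments, assume (5), and let $\delta\in(0,1)$. Put $B=2(1+\Lambda)dT/(\delta\min_i\eta_i)$. There are a random integer $R$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta-6\mathcal E$ such that*
$$\max_i|y_i^k-y_i|\le\sqrt T\,2^{R-k}\quad\text{for all }k\ge R,$$
$$\mathbb E[R\,\mathbf 1_{\mathcal G}]\lesssim\Big(\sqrt{\lambda\mathsf J}+(1+\Lambda)\lambda\Big)\log^3B .$$

**A Square-Root Number of Rounds:** Suppose $\mathsf{Tr}\,\mathsf{Cov}[\mu]\le\beta d$, and take $t_*=\min\{T,1/\beta\}$. Then $\mathsf J\le d+d\log(1+\beta T)$, so the bound is $\widetilde O(\sqrt d+\Lambda)$. Each further round halves the error bound.

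Taking $t_*=\min\{T,1/(\beta d)\}$ instead gives $\widetilde O(\sqrt{1+I(X;\bar y_T)})$ rounds for an exact denoiser. The algorithm does not depend on $t_*$, so it adapts to low-dimensional or low-entropy data automatically.

**Comparison to Prior Works:** With an exact denoiser and $\eta_i\le\eta$, we have $\mathcal E\le\eta\beta d$. The choice $t_*=T$ gives $\widetilde O(1+\sqrt{K\eta\beta d})$ rounds, whereas Hu et al. obtain $O(K^{2/3}(\eta\beta d)^{1/3})$. Thus, when $\eta\beta d$ is a small constant, the speedup rises from $K^{1/3}$ to $K^{1/2}$, up to logarithms, on all but a small fraction of seeds. This matches the exponent of Anari et al. (2025) while also preserving the sample. We know of no earlier sublinear seed-exact bound for DDPMs on arbitrary data.

For discrete samplers, ASP reaches the exact output and detects that it has done so. The next two results are proved in Appendix D. They assume an exact model and $d,q\ge2$.

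**Theorem 3 (Masked Diffusion).** *For every $\mu$ on $[q]^d$, ASP returns the sequential output in $O(\sqrt{d\log q}\,\log^3d)$ expected rounds.*

**Theorem 4 (Continuous-Time Discrete Diffusion).** *Assume (3), and let $\Theta=1+\kappa(T+\log(T/t_{\min}))$. For every $\mu$ on $[q]^d$, ASP returns the entire sequential trajectory in*
$$O\Big(\big(\sqrt{\Theta d\log q}+\Theta\sqrt d\big)\log^3(d\Theta)\Big)$$
*expected rounds.*

For SEDD with logarithmic $T$ and inverse-polynomial $t_{\min}$, this is $\widetilde O(\sqrt d)$.

**The Role of the Cut:** Theorem 3 is false for ordinary Picard iteration, even on a very simple distribution.

**Proposition 5.** *Let $\mu=\frac{1-\alpha}2(\delta_{0^d}+\delta_{1^d})+\alpha\,\mathsf{Unif}(\{0,1\}^d)$ with $0<\alpha<1$. With $\tau_k\equiv\infty$, Algorithm 1 for masked diffusion needs at least $d/3$ rounds with probability at least $1-\alpha-e^{-\Omega(d)}$.*

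*Proof.* The first draft $x^0$ consists of independent fair bits, and $x^0_1=x_1$. With probability at least $1-\alpha$, the sequential output $x$ is constant. On this event, every context that extends past the first wrong token contains both symbols. Its kernel is therefore uniform, and it reproduces the corresponding token of $x^0$. By induction, each round repairs exactly one index with $x_i^0\ne x_1^0$. The number of these indices is $\mathrm{Binomial}(d-1,1/2)$. ∎

## 6 Conclusion and Future Work

Gaussian, masked and uniform diffusion samplers can all be evaluated on their own seeds in $\widetilde O(\sqrt d)$ rounds by one algorithm, without smoothness of the data.

We have not proved a matching lower bound or measured wall-clock performance. ASP also spends more total model calls than the sequential sampler. Theorem 2 assumes exact arithmetic, and is informative only when $\mathcal E$ is small. Coarser discretizations, finite precision and deterministic ODE samplers are natural next questions.

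## Appendix A: Mathematical Preliminaries

Let $\mathcal F_i=\sigma(\omega_1,\dots,\omega_i)$. We regard ASP as repeating its last iterate forever after it returns. By induction on $k$, both $v_i^k$ and $w_i^k$ are $\mathcal F_{i-1}$-measurable. For $i>a$, this remains true when $k$ is an $\mathcal F_a$-measurable random index.

In the first two lemmas, $z_{\le a}$ is an $\mathcal F_a$-measurable prefix. It is continued by $z_i=\phi_i(\omega_i,v_i)$, where each $v_i$ is $\mathcal F_{i-1}$-measurable. Put
$$\ell_n=\prod_{a<i\le n}\frac{v_i(z_i)}{p_i(z_i\mid z_{<i})}.$$
We write $\mathbb E^{\rm seq}$ for expectation when the same prefix is continued by the sequential sampler.

**Lemma A.1 (Change of Measure).** *For $f\ge0$, we have $\mathbb E[\ell_n^{-1}f(z_{\le n})\mid\mathcal F_a]\le\mathbb E^{\rm seq}f$.*

*Moreover, let $0\le F_a\le\dots\le F_b$, where $F_n$ is a function of the first $n$ steps. Let $n^*$ be any random index. Suppose that on an event $E$ we have $a\le n^*\le b$ and $\ell_n\le\Gamma$ for $a\le n\le n^*$. Then*
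$$\mathbb E[\mathbf 1_EF_{n^*}(z)\mid\mathcal F_a]\le\Gamma\,\mathbb E^{\rm seq}F_b .$$

*Proof.* Integrate out $z_n,\dots,z_{a+1}$ in turn. Each integration replaces $v_i$ by the restriction of $p_i$ to the support of $v_i$. For the second claim, put $F_{a-1}=0$ and apply the first claim to
$$\mathbf 1_EF_{n^*}\le\Gamma\sum_{n=a}^b\ell_n^{-1}(F_n-F_{n-1}).\qquad∎$$

**Lemma A.2 (Cuts are Rare).** *Let $\sigma=\inf\{i:\ell_i>3/2\}$ and $H_i=H(v_i,p_i(\cdot\mid z_{<i}))$. Put $Q=\min\{1,\sum_{a<i\le\sigma\wedge b}H_i^2\}$. Then $\mathbb P(\sigma\le b\mid\mathcal F_a)\le43\,\mathbb E[Q\mid\mathcal F_a]$.*

*Proof.* Condition on $\mathcal F_a$ and let $U_i=\ell_i^{-1/2}$. Given $\mathcal F_{i-1}$, the $i$-th factor of $U_i$ has mean $1-H_i^2/2$ and second moment at most 1. Hence
$$\mathbb E[(U_i-1)^2\mid\mathcal F_{i-1}]\le(U_{i-1}-1)^2+U_{i-1}H_i^2 .$$
Let $\sigma'$ be the first $i\ge a$ such that $|U_i-1|>1/6$, or $i=b$, or $\sum_{a<j\le i+1}H_j^2>1$. It is a stopping time, and $\sigma'\le\sigma$ because $\sqrt{2/3}<5/6$. Therefore $\mathbb E(U_{\sigma'}-1)^2\le\frac76\mathbb EQ$.

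If $\sigma\le b$, then either $|U_{\sigma'}-1|>1/6$ or $Q=1$. By Markov's inequality, these events have probability at most $42\,\mathbb EQ$ and $\mathbb EQ$. ∎

**Lemma A.3 (Hellinger Maximal Inequality).** *If $(M_j)_{0\le j\le n}$ is a martingale of probability vectors, in discrete time or right-continuous, then*
$$\mathbb E\sup_jH^2(M_j,M_0)\lesssim\mathbb E\,\mathsf{KL}(M_n\|M_0).$$

*Proof.* Condition on time 0 and fix a symbol $c$ with $M_0(c)>0$. Put $U_j=M_j(c)/M_0(c)$, $D=|U_n-1|$ and $D^*=\sup_j|U_j-1|$. Doob's inequality gives $\mathbb P(D^*>s)\le\frac2s\mathbb E[D\mathbf 1_{D>s/2}]$. Since $(\sqrt u-1)^2\le\min\{|u-1|^2,|u-1|\}$,
$$\mathbb E\sup_j(\sqrt{U_j}-1)^2\le\int_0^\infty2\min\{s,1\}\,\mathbb P(D^*>s)\,ds\lesssim\mathbb E[D\log(1+D)]\lesssim\mathbb E[U_n\log U_n-U_n+1].$$
Multiply by $M_0(c)$ and sum over $c$. ∎

The next lemma is a consequence of the standard collision formula for Gumbel-max sampling (Moulton and Jiang, 2018).

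**Lemma A.4 (Shared Gumbel Noise).** *Let $x=\phi(\omega,p)$ and $x'=\phi(\omega,v)$, with $\phi$ as in (2). Then $\mathbb P(x\ne x')\le2H(p,v)$. For every function $\gamma\ge0$,*
$$\mathbb E\big[\mathbf 1\{x\ne x',\ v(x')\le4p(x')\}\,(\gamma(x)+\gamma(x'))\big]\le7H(p,v)\,\|\gamma\|_{L^2(p)} .$$

*Proof.* Write $H=H(p,v)$. When $p(c)v(c)>0$, integrating over $\omega(c)$ gives
$$\mathbb P(x=x'=c)=\Big(\sum_{c'}\max\Big\{\frac{p(c')}{p(c)},\frac{v(c')}{v(c)}\Big\}\Big)^{-1}\ge\frac{\min\{p(c),v(c)\}}{1+\mathsf{TV}(p,v)} .$$
It follows that
$$\mathbb P(x=c\ne x')\le(p-v)_+(c)+Hp(c),\qquad\mathbb P(x'=c\ne x)\le(v-p)_+(c)+Hp(c).$$
Summing over $c$ proves the first claim. For the second, note that $(p-v)_+\le2\sqrt p\,|\sqrt p-\sqrt v|$ everywhere, and $(v-p)_+\le3\sqrt p\,|\sqrt p-\sqrt v|$ where $v\le4p$. Now apply Cauchy–Schwarz. ∎

A *block tree* is a binary tree of blocks in which each internal node is split into its two children, and each leaf contains at most one step.

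**Lemma A.5 (Counting Slow Blocks).** *Given numbers $N(n)$ and $L\ge0$, call $(a,b]$ slow if $N(b)>N(a)+L$. If a block tree with root $(a_0,K]$ has no slow leaf, then*
$$N(K)\le N(a_0)+L\,(1+\#\{\text{slow nodes}\}).$$

*Proof.* Start with the root, and repeatedly replace a slow block by its two children. This partitions the root into at most $1+\#\{\text{slow nodes}\}$ blocks, none of them slow. ∎

## Appendix B: Properties of Stochastic Localization

We use the following standard facts (Montanari, 2023; Guo et al., 2005).

- The SL process is Markov, and $\mu_{t,\bar y_t}$ is the posterior law of $X$.
- The process $m_t=m(t,\bar y_t)$ is a martingale, with $\mathbb E|m_t-m_s|^2=V(s)-V(t)$ for $s\le t$.
- We have $\int_0^TV(t)\,dt=2I(X;\bar y_T)$.
- For $t>0$, $\nabla_ym=\Sigma$, and $\nabla_y\Sigma$ is the third central moment tensor of $\mu_{t,y}$.

Let $\mathbb Q$ be the law of SL on the grid, and $\mathbb P$ the law of (1). Start both at the same state at time $t_j$ and run them to time $t_n$. The Girsanov bound (Benton et al., 2024) and (5) give
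$$\mathsf{KL}(\mathbb Q\|\mathbb P)\le\sum_{j<i\le n}\eta_i\Big(\mathbb E_{\mathbb Q}|m_{t_i}-m_{t_{i-1}}|^2+\frac{\varepsilon^2}{t_{i-1}+t_*}\Big). \tag{6}$$
Over the whole horizon, the right side is $\mathcal E$. Also, since $p\le2q+2(\sqrt p-\sqrt q)^2$, every $f$ with values in $[0,1]$ satisfies
$$\mathbb E_{\mathbb P}f\le2\,\mathbb E_{\mathbb Q}f+2\,\mathsf{KL}(\mathbb Q\|\mathbb P). \tag{7}$$

The following lemma replaces a Lipschitz assumption. It needs the Jacobian only at the two endpoints of a segment.

**Lemma B.1 (Two-Point Inequality).** *Let $t>0$ and $D=|m(t,y')-m(t,y)|$. If $D\,|y'-y|\le2$, then*
$$D\le\big(\|\Sigma(t,y)\|+\|\Sigma(t,y')\|\big)\,|y'-y| .$$

*Proof.* Let $\nu,\nu'$ be the two posteriors, with means $m,m'$ and covariances $\Sigma,\Sigma'$. Assume $D>0$. From $(p-q)\log(p/q)\ge4(\sqrt p-\sqrt q)^2$ we get
$$4H^2(\nu,\nu')\le\mathsf{KL}(\nu\|\nu')+\mathsf{KL}(\nu'\|\nu)=\langle y'-y,m'-m\rangle\le D|y'-y| .$$
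Let $f(x)=\langle m'-m,\ x-(m+m')/2\rangle/D$, so that $D=\int f\,d(\nu'-\nu)$. By Cauchy–Schwarz,
$$D^2\le2H^2(\nu,\nu')\int f^2\,d(\nu+\nu')\le\frac{D|y'-y|}2\Big(\|\Sigma\|+\|\Sigma'\|+\frac{D^2}2\Big).$$
The last term contributes at most $D^2/2$, and can be absorbed into the left side. ∎

**Lemma B.2 (Covariance on the Grid).** *For $t\ge0$ and $\eta>0$,*
$$\min\{1,\eta\|\Sigma(t,\bar y_t)\|\}^2\le2\eta\,\mathbb E\big[|m_{t+\eta}-m_t|^2\mid\bar y_t\big].$$

*Proof.* Given $\bar y_t$, the next increment is $\eta X+\sqrt\eta\,\xi$. The conditional mean of $X$ given this increment explains at least as much variance as the best affine predictor. The latter explains $\mathsf{Tr}(\eta\Sigma^2(I+\eta\Sigma)^{-1})$. With $s=\eta\|\Sigma\|$, the right side of the claim is therefore at least $2s^2/(1+s)\ge\min\{1,s\}^2$. ∎

From now on, let $\rho=c_0\sqrt T\,B^{-3}$, where $c_0$ is a sufficiently small universal constant.

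**Lemma B.3 (The Good Event).** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta-6\mathcal E$ on which the following hold for all $1\le i\le K$.*

1. *$\frac{d\mathbb Q}{d\mathbb P}(y_{\le i})\ge1/4$.*
2. *$|\xi_i|^2\le B$.*
3. *$\|\Sigma(t_i,y_i)\|\lesssim B^2/T$, and for all $|z|\le\rho$,*
$$|g(t_i,y_i+z)-g(t_i,y_i)|\le\Big(\|\Sigma(t_i,y_i)\|+\frac1{16T}+\frac\Lambda{t_i+t_*}\Big)|z|. \tag{8}$$

*Proof.* Let $E$ be the event that item 1 fails. Stopping at the first failure shows that $\mathbb Q(E)\le\mathbb P(E)/4$, so (7) gives $\mathbb P(E)\le4\mathcal E$. Item 2 fails with probability at most $Kd/B\le\delta/2$.

For item 3, let $U(x)=\sqrt{t_i/d}\,|x-y_i/t_i|$ and $W_i=\int e^{3U}d\mu_{t_i,y_i}$. Then $\mathbb E_{\mathbb Q}W_i=\mathbb Ee^{3|\xi|/\sqrt d}\lesssim1$. By Markov's inequality and (7), we have $\max_iW_i\lesssim K/\delta\le B$ outside an event of $\mathbb P$-probability $\delta/2+2\mathcal E$.

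If $|z|\le\sqrt{t_i/d}$, the density of $\mu_{t_i,y_i+z}$ with respect to $\mu_{t_i,y_i}$ is at most $e^U/\int e^{-U}\le e^U\int e^U$. Hölder's inequality then gives $\int e^Ud\mu_{t_i,y_i+z}\le W_i$. This bounds the second and third moments of $U$. Since $d/t_i\le B/T$, throughout this ball
$$\|\Sigma\|\lesssim B^2/T,\qquad \|\nabla_y\Sigma\|\lesssim B^{5/2}T^{-3/2}.$$
For small $c_0$, the ball contains $\{|z|\le\rho\}$, and on that set $\Sigma$ stays within $1/(16T)$ of $\Sigma(t_i,y_i)$. Together with (5), this proves (8). ∎

## Appendix C: Theoretical Guarantees for DDPMs

### C.1 Settled Prefixes

We identify each Gaussian kernel with its drift, so that $v_i^k,w_i^k,w_i^*\in\mathbb R^d$. Define
$$e_k(n)=\sum_{i\le n}\eta_i|v_i^k-w_i^*|,\qquad N(n)=\min\{N\in\mathbb Z_{\ge0}:\ e_k(n)\le\rho\,2^{N-k}\text{ for all }k\ge N\}.$$
Then $|y_i^k-y_i|\le e_k(n)$ for $i\le n$. By Proposition 1, $N(n)$ is finite and $N(1)=0$. Although $N(n)$ involves all future rounds, it is $\mathcal F_{n-1}$-measurable. We prove Theorem 2 with $R=N(K)$.

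The likelihood ratio is given by
$$\log\ell_n^k=\sum_{i\le n}\Big(\sqrt{\eta_i}\,\langle v_i^k-w_i^k,\xi_i\rangle+\frac{\eta_i}2|v_i^k-w_i^k|^2\Big).$$
Since $1/\eta_i\le B/T$, item 2 of Lemma B.3 shows that on $\mathcal G$,
$$\sum_{i\le n}\eta_i|v_i^k-w_i^k|\le2\rho\quad\Longrightarrow\quad|\log\ell_n^k|\le0.1 . \tag{9}$$
If $k\ge N(a)$ and $n\le a\wedge\tau_k$, the sum in (9) is at most $e_k(a)+e_{k+1}(a)\le2\rho$. Hence, on $\mathcal G$,
$$\tau_k>a\quad\text{and}\quad|\log\ell_a^k|\le0.1\qquad\text{for all }k\ge N(a). \tag{10}$$

Fix $L=\lceil C\log B\rceil$, with $C$ large enough that $\sqrt T\,2^{-L}\le\rho$. Call $(a,b]$ slow if $N(b)>N(a)+L$. On $\mathcal G$, for $a\ge1$ and $k\ge N(a)$, (8) and (10) give
$$e_{k+1}(a+1)\le e_{k+1}(a)+O(B^2)\,e_k(a).$$
So, for large enough $C$, no block $(a,a+1]$ with $a\ge1$ is slow on $\mathcal G$.

### C.2 Contraction on a Block

For a block $I=(a,b]$ with $1\le a<b$, put
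$$h=t_b-t_{a-1},\qquad u=\frac h{t_{a-1}+t_*},\qquad\bar m=m(t_{a-1},y_{a-1}),$$
$$\Delta=\mathbb E_{\mathbb Q}\big[|m_{t_b}-\bar m|^2\mid\bar y_{t_{a-1}}=y_{a-1}\big],\qquad\chi=h\Delta+\varepsilon^2u+\Lambda^2u^2 .$$

**Lemma C.1.** *$\mathbb P(\mathcal G\cap\{I\text{ is slow}\}\mid\mathcal F_{a-1})\lesssim L\chi$.*

*Proof.* Condition on $\mathcal F_{a-1}$, which fixes $N=N(a)$. Let $c=1/16$. We may assume $\chi\le c^2$. Then $\Lambda u\le c$, and $|g-m|\le c/\sqrt h$ at all times in the block.

**Step 1: The sequential path.** For a path $z$ and $a\le n<b$, define
$$Z_n(z)=\min\Big\{1,\ h\max_{a\le j\le n}|m(t_j,z_j)-\bar m|^2+\Big(\sum_{j=a}^n\eta_{j+1}\|\Sigma(t_j,z_j)\|\Big)^2\Big\}.$$
Under $\mathbb Q$, the term with the maximum has mean at most $4h\Delta$, by Doob's inequality. For $s_j=\eta_{j+1}\|\Sigma(t_j,z_j)\|$, Cauchy–Schwarz gives
$$\min\Big\{1,\sum_js_j\Big\}^2\le h\sum_j\frac{\min\{1,s_j\}^2}{\eta_{j+1}} .$$
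By Lemma B.2, this has mean at most $2h\Delta$. Applying (6) and (7) from time $t_{a-1}$, we obtain $\mathbb EZ_{b-1}(y)\le14\chi$.

**Step 2: Transfer to the iterates.** For $k\ge N$, let $\tilde y^k$ equal $y$ up to index $a-1$, and $y^k$ from index $a$ onwards. This path is driven by the same noise. Its drift at step $a$ is $w_a^*+(y_a^k-y_a)/\eta_a$, which is $\mathcal F_{a-1}$-measurable because $\xi_a$ cancels in the difference. Its later drifts are the $v_i^k$. Its likelihood ratio is therefore
$$\tilde\ell_i^k=\tilde\ell_a^k\,\ell_i^k/\ell_a^k\qquad(i\ge a).$$
Since $|y_a^k-y_a|\le\rho$, the calculation behind (9) gives $|\log\tilde\ell_a^k|\le0.1$ on $\mathcal G$.

Let $\mathcal G'$ be the event that this last bound and (10) hold for every $k\ge N$. Then $\mathcal G\subseteq\mathcal G'$ and $\mathcal G'\in\mathcal F_a$. On $\mathcal G'$, we have $\tilde\ell_i^k\le3$ for $a\le i<\tau_k$. Put $Z^k=Z_{(\tau_k\wedge b)-1}(y^k)$. Lemma A.1, started at index $a-1$, yields
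$$\mathbb E[\mathbf 1_{\mathcal G'}Z^k]\le42\chi\qquad(k\ge N). \tag{11}$$

**Step 3: The block is rarely cut.** Work on $\mathcal G'$. For $i\in I$, we have $v_i^{k+1}=g(t_j,y_j^k)$ with $j=(i\wedge\tau_k)-1$. So if $Z^k<1$, then
$$h\,|v_i^{k+1}-\bar m|^2\le2Z^k+2\varepsilon^2u .$$
For $i\le\tau_k$, we also have $H^2(v_i^k,w_i^k)\le\frac{\eta_i}2|v_i^k-v_i^{k+1}|^2$. Therefore, for $k>N$,
$$\min\Big\{1,\sum_{a<i\le\tau_k\wedge b}H^2(v_i^k,w_i^k)\Big\}\lesssim Z^{k-1}+Z^k+\varepsilon^2u .$$
A cut at $i\in I$ requires $\ell_i^k/\ell_a^k>2e^{-0.1}>3/2$. Lemma A.2 and (11) thus give $\mathbb P(\mathcal G'\cap\{\tau_k\le b\})\lesssim\chi$.

By Markov's inequality and a union bound, the following hold on $\mathcal G$ outside an event of probability $O(L\chi)$:
$$Z_{b-1}(y)\le c^2,\qquad Z^k\le c^2\ \ (N\le k\le N+L),\qquad\tau_k>b\ \ (N<k\le N+L). \tag{12}$$
We show that $I$ is not slow when $\mathcal G$ and (12) hold.

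**Step 4: Contraction.** Let $N<k\le N+L$. For $a\le j<b$, both $m(t_j,y_j^k)$ and $m(t_j,y_j)$ lie within $c/\sqrt h$ of $\bar m$. For $i\in I$, both $v_i^k$ and $w_i^*$ lie within $2c/\sqrt h$ of $\bar m$. Hence
$$e_k(b)\le\rho+4c\sqrt h\le5c\sqrt h\le\sqrt T/2 .$$
Since $(2c/\sqrt h)(5c\sqrt h)\le2$, Lemma B.1 applies to each pair $y_j,y_j^k$. With (5) and (12), it gives
$$\sum_{i\in I}\eta_i|w_i^k-w_i^*|\le(2c+\Lambda u)\,e_k(b)\le\tfrac14e_k(b). \tag{13}$$
As $\tau_k>b$, it follows that
$$e_{k+1}(b)\le\rho\,2^{N-k-1}+\tfrac14e_k(b). \tag{14}$$

We now prove by induction that $e_k(b)\le\sqrt T\,2^{N-k}$ for every $k>N$. The case $k=N+1$ was shown above. Inequality (14) carries the bound from $k$ to $k+1$, so it remains to check (14) when $k>N+L$.

For such $k$, the induction hypothesis gives $e_k(b)\le\rho$. By (8) and (12), the left side of (13) is then at most $(c+\frac1{16}+\Lambda u)e_k(b)\le\frac14e_k(b)$. Using (10),
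$$\sum_{i\le b}\eta_i|v_i^k-w_i^k|\le e_k(b)+e_{k+1}(a)+\tfrac14e_k(b)\le2\rho .$$
By (9), $\tau_k>b$, and (14) follows.

Thus $e_k(b)\le\rho\,2^{N+L-k}$ for all $k\ge N+L$, which means $N(b)\le N+L$. ∎

### C.3 Proof of Theorem 2

We may assume $\mathcal E\le1$, since otherwise $\mathcal G=\emptyset$ works. Then $\varepsilon^2\lambda\le\mathcal E\le1$.

Take a balanced block tree on $(1,K]$. It has $O(\log B)$ levels. For a node $I$, let $\bar\Delta=V(t_{a-1})-V(t_b)$, which is the mean of $\Delta$ under $\mathbb Q$. On $\mathcal G$, the density $\frac{d\mathbb Q}{d\mathbb P}(y_{\le a-1})$ is at least $1/4$. Lemma C.1 therefore gives
$$\mathbb P(\mathcal G\cap\{I\text{ slow}\})\lesssim L\,\mathbb E_{\mathbb Q}\min\{1,\chi\}\le L\min\big\{1,\ \sqrt{h\bar\Delta}+\varepsilon^2u+\Lambda u\big\}.$$

Fix one level of the tree. Its intervals $[t_{a-1},t_b]$ cover each grid step at most twice, so $\sum_I\log(1+u)\le2\lambda$. Hence $O(\lambda)$ nodes have $u>1$, and the other nodes satisfy $\sum u\lesssim\lambda$. Moreover,
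$$\sum_I(t_{a-1}+t_*)\bar\Delta\le2\int_0^T(t+t_*)\,(-dV)\le2\Big(t_*V(0)+\int_0^TV\,dt\Big)=2\mathsf J .$$
Since $h=u\,(t_{a-1}+t_*)$, Cauchy–Schwarz gives $\sum_{I:u\le1}\sqrt{h\bar\Delta}\lesssim\sqrt{\lambda\mathsf J}$.

The expected number of slow nodes per level, counted on $\mathcal G$, is therefore $O(L(\sqrt{\lambda\mathsf J}+(1+\Lambda)\lambda))$. Lemma A.5 now gives the bound on $\mathbb E[R\mathbf 1_{\mathcal G}]$. The error bound follows from the definition of $N(K)$ and $\rho\le\sqrt T$. ∎

## Appendix D: Theoretical Guarantees for Discrete Samplers

We first prove a bound for every sampler that uses rule (2), whether or not its model is exact.

For $j<i$, choose any kernel $p_i^{-j}(\cdot\mid x_{<i})$ that does not depend on $x_j$. These kernels appear only in the analysis. Put
$$f_{ij}(x_{<i})=H^2\big(p_i(\cdot\mid x_{<i}),\,p_i^{-j}(\cdot\mid x_{<i})\big).$$
For a block $I=(a,b]$, define its *speculation error* and its *sensitivity* by
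$$A_I=\mathbb E\sum_{i\in I}\max_{a<j\le i}H^2(p_{i|j},p_{i|a+1}),\qquad S_I=\mathbb E\sum_{a<j<i\le b}f_{ij} .$$
Both are evaluated along the sequential trajectory only.

Let $N(n)$ be the first $k$ such that $v_i^k=w_i^*$ for all $i\le n$. By Proposition 1, these equalities persist and $N(n+1)\le N(n)+1$. ASP uses at most $N(K)+2$ rounds.

**Theorem D.1 (General Discrete Samplers).** *For every block tree on $(0,K]$ and every integer $L\ge1$,*
$$\mathbb EN(K)\le(L+2)\Big(1+\sum_{I\text{ internal}}\min\big\{1,\ CL\sqrt{A_I+S_I}+2^{-L}|I|\big\}\Big).$$

### D.1 Contraction on a Block

Fix $I=(a,b]$. For two sequences of distributions, put
$$\mathsf d_n(v,v')=\Big(\sum_{a<i\le n}H^2(v_i,v_i')\Big)^{1/2},\qquad \mathsf d=\mathsf d_b .$$
The next lemma shows that one model call usually halves the distance to the truth.

**Lemma D.2 (Halving).** *Let $0<\theta\le1/10$. Let $(v_i)_{i\in I}$ be guesses such that $v_i$ is $\mathcal F_{i-1}$-measurable and $\mathsf d(v,w^*)\le\theta$ always. Set $x'_{\le a}=x_{\le a}$, and for $i\in I$ set $x_i'=\phi(\omega_i,v_i)$ and $w_i=p_i(\cdot\mid x'_{<i})$. Then*
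$$\mathbb P\big(\mathsf d(w,w^*)>\theta/2\big)\le29\sqrt{S_I}+8\,\mathbb E\,\mathsf d(v,w^*)^2 .$$

*Proof.* **Step 1: Hybrids.** For $a\le j\le b$, let $z^j=(x_{\le j},x'_{>j})$ and $P_i^j=p_i(\cdot\mid z^j_{<i})$. Thus $P^a=w$ and $P^b=w^*$. Put
$$D_j(n)=\mathsf d_n(P^{j-1},P^j),\qquad D(n)=\sum_{j\in I}D_j(n).$$
The sequence $D(n)$ is nondecreasing, $D(n)$ is $\mathcal F_{n-1}$-measurable, and $\mathsf d(w,w^*)\le D(b)$. By telescoping and Minkowski's inequality,
$$\Big(\sum_{a<i\le n}\sum_c\max_j\Big(\sqrt{P_i^j(c)}-\sqrt{v_i(c)}\Big)^2\Big)^{1/2}\le\mathsf d(v,w^*)+D(n). \tag{15}$$

Call a symbol $c$ *rare at step $n$* if $\min_jP_n^j(c)<v_n(c)/4$. Let $\sigma$ be the first $n\in I$ such that $D(n)>\theta/2$ or $x_n'$ is rare. Set $\sigma=b$ if there is no such $n$. Note that $D_j(\sigma)=0$ unless $j<\sigma$ and $x_j\ne x_j'$, and that this event belongs to $\mathcal F_j$.

**Step 2: The effect of one wrong token.** Condition on $\mathcal F_j$, on the event just described, and fix $l\in\{j-1,j\}$. Let
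$$\zeta_n=\prod_{j<i\le n}\frac{v_i(x_i')}{P_i^l(x_i')},\qquad\zeta^*=\max_{j\le n<\sigma}\zeta_n .$$
For $s\ge1/2$, we have
$$s^{-4}-3+2s^2=(1-s)^2(1+1/s)^2(2+1/s^2)\le54(1-s)^2 .$$
Substitute $s=\sqrt{P(c)/v(c)}$. Since $3v-2P>0$ wherever $P<v/4$, any two distributions $v,P$ satisfy
$$\sum_{c:\,P(c)\ge v(c)/4}\frac{v(c)^3}{P(c)^2}\le\sum_{c:\,P(c)\ge v(c)/4}\big(3v(c)-2P(c)\big)+54H^2(v,P)\le1+54H^2(v,P).$$
Therefore
$$M_n=\zeta_n^2\;\mathbf 1\{P_i^l(x_i')\ge v_i(x_i')/4\text{ for all }j<i\le n\}\,\exp\Big(-54\sum_{j<i\le n}H^2(v_i,P_i^l)\Big)$$
is a nonnegative supermartingale with $M_j=1$.

For $n<\sigma$, the indicator equals 1, and (15) bounds the sum by $(3\theta/2)^2$. So $\zeta_n^2\le4M_n$. The maximal inequality gives $\mathbb P(\zeta^*>s\mid\mathcal F_j)\le4/s^2$, and hence $\mathbb E[\zeta^*\mid\mathcal F_j]\le4$.

Let $\gamma_j(c)^2$ be the expectation of $\sum_{j<i\le b}f_{ij}$ when the sequential sampler is continued from $(x_{<j},c)$. Cauchy–Schwarz and Lemma A.1 give
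$$\mathbb E\Big[\Big(\sum_{j<i\le\sigma}f_{ij}(z^l_{<i})\Big)^{1/2}\Bigm|\mathcal F_j\Big]\le\mathbb E\Big[\sqrt{\zeta^*}\,\Big(\sum_{j<i\le b}\zeta_{i-1}^{-1}f_{ij}(z^l_{<i})\Big)^{1/2}\Bigm|\mathcal F_j\Big]\le2\gamma_j(z_j^l).$$
The kernel $p_i^{-j}$ takes the same value on $z^{j-1}$ and $z^j$. The triangle inequality therefore yields
$$\mathbb E[D_j(\sigma)\mid\mathcal F_j]\le2\big(\gamma_j(x_j)+\gamma_j(x_j')\big)\,\mathbf 1\{j<\sigma,\ x_j\ne x_j'\}.$$

**Step 3: Summing over tokens.** If $j<\sigma$, then $x_j'$ is not rare, so $v_j(x_j')\le4w_j^*(x_j')$. The function $\gamma_j$ is $\mathcal F_{j-1}$-measurable, and $\mathbb E\sum_j\|\gamma_j\|^2_{L^2(w_j^*)}=S_I$. By Lemma A.4 and Cauchy–Schwarz,
$$\mathbb ED(\sigma)\le14\,\mathbb E\sum_{j\in I}H(v_j,w_j^*)\,\|\gamma_j\|_{L^2(w_j^*)}\le14\,\theta\sqrt{S_I}. \tag{16}$$
In particular, $\mathbb P(D(\sigma)>\theta/2)\le28\sqrt{S_I}$.

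**Step 4: Rare tokens.** If $D(b)>\theta/2$ but $D(\sigma)\le\theta/2$, then $x'_\sigma$ is rare. This case has probability at most
$$\mathbb E\sum_{n\in I}\mathbf 1\{n\le\sigma,\ D(n)\le\theta/2\}\sum_{c\text{ rare at }n}v_n(c),$$
because the indicator and the set of rare symbols are $\mathcal F_{n-1}$-measurable.

A rare symbol satisfies $v_n(c)\le4\max_j(\sqrt{P_n^j(c)}-\sqrt{v_n(c)})^2$. By (15), the last display is at most
$$4\,\mathbb E\big(\mathsf d(v,w^*)+\min\{D(\sigma),\theta/2\}\big)^2\le8\,\mathbb E\,\mathsf d(v,w^*)^2+4\theta\,\mathbb ED(\sigma).$$
By (16), the final term is at most $\sqrt{S_I}$. Adding the two cases proves the lemma. ∎

### D.2 Proof of Theorem D.1

Fix $I=(a,b]$. Write $N=N(a)$, which is $\mathcal F_a$-measurable, and let $\bar v_i=p_{i|a+1}(\cdot\mid x_{\le a})$. Throughout, $k$ equals $N$ plus a deterministic nonnegative integer. Then $x^k_{\le a}=x_{\le a}$, $\ell_a^k=1$ and $\tau_k>a$.

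For $i\in I$, evaluating the speculations along $x^k$,
$$H^2(v_i^{k+1},\bar v_i)\le\max_{a<j\le i\wedge\tau_k}H^2(p_{i|j},p_{i|a+1}).$$
The right side involves only tokens before the cut. Lemma A.1 with $\Gamma=2$ gives $\mathbb E\,\mathsf d(v^{k+1},\bar v)^2\le2A_I$. We also have $\mathbb E\,\mathsf d(w^*,\bar v)^2\le A_I$. So, for $k>N$,
$$\mathbb E\,\mathsf d(v^k,w^*)^2\le6A_I,\qquad\mathbb E\,\mathsf d(v^k,v^{k+1})^2\le8A_I .$$
Since $w_i^k=v_i^{k+1}$ for $i\le\tau_k$, Lemma A.2 now gives $\mathbb P(\tau_k\le b)\lesssim A_I$ for $k>N$.

For $0\le n\le L$, put $k=N+1+n$ and $\theta_n=2^{-n}/10$. Define truncated guesses by setting $v_i=v_i^k$ if $\mathsf d_i(v^k,w^*)\le\theta_n$, and $v_i=w_i^*$ otherwise. They satisfy the hypotheses of Lemma D.2 with $\theta=\theta_n$, and $\mathsf d(v,w^*)\le\mathsf d(v^k,w^*)$. They equal $v^k$ whenever $\mathsf d(v^k,w^*)\le\theta_n$. Therefore
$$\mathbb P\big(\mathsf d(v^k,w^*)\le\theta_n,\ \mathsf d(w^k,w^*)>\theta_n/2\big)\lesssim A_I+\sqrt{S_I}.$$

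Markov's inequality gives $\mathbb P(\mathsf d(v^{N+1},w^*)>\theta_0)\lesssim A_I$. Now take a union bound over $n$. Outside an event of probability $O(L(A_I+\sqrt{S_I}))$, the iterate $k=N+L+1$ has $\mathsf d(v^k,w^*)\le\theta_L$ and $\tau_k>b$.

By Lemma A.4, the truncated guesses for this iterate produce a wrong token with probability at most $2\sqrt{|I|}\,\theta_L\le2^{-L}|I|$. If none of these failures occurs, then $x^k_{\le b}=x_{\le b}$, and so $v_i^{k+1}=w_i^*$ for all $i\le b$. Hence
$$\mathbb P\big(N(b)>N(a)+L+2\big)\le\min\big\{1,\ CL\sqrt{A_I+S_I}+2^{-L}|I|\big\}.$$
Apply Lemma A.5 with $L+2$ in place of $L$. ∎

### D.3 Proof of Theorem 3

Let $p_i^{-j}$ be the conditional marginal obtained by masking the $j$-th revealed coordinate again. Let $\mathcal H_n$ be the average entropy of a random coordinate of $X$ given $n$ other random coordinates. Then $\log q\ge\mathcal H_0\ge\dots\ge\mathcal H_{d-1}\ge0$.

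For fixed $\pi$ and $i$, the sequence $j\mapsto p_{i|j}$ is a martingale. Since the order is exchangeable, averaging over $\pi$ gives
$$\mathbb E\,\mathsf{KL}(p_i\|p_{i|a+1})=\mathcal H_a-\mathcal H_{i-1},\qquad\mathbb E\,\mathsf{KL}(p_i\|p_i^{-j})=\mathcal H_{i-2}-\mathcal H_{i-1}.$$
Lemma A.3 and $H^2\le\mathsf{KL}$ thus yield
$$\mathbb E_\pi(A_I+S_I)\lesssim|I|\,(\mathcal H_a-\mathcal H_{b-1}).$$
On each level of a balanced tree, Jensen's inequality and Cauchy–Schwarz give $\sum_I\mathbb E_\pi\sqrt{A_I+S_I}\lesssim\sqrt{d\log q}$. Apply Theorem D.1 for each $\pi$ with $L=\lceil\log_2d\rceil$, and average over $\pi$. ∎

### D.4 Proof of Theorem 4

Reparametrize reverse time by $s=\int_t^Tr$, and index $Y$, $m_l$ and $r$ by $s$. Each clock now has unit rate, and the horizon is at most $\Theta$. Also, $|d\log r/ds|=|r'(t)|/r(t)^2\le1$.

By the Markov property, $M_l(s)=m_l(s,Y_s)$ is a martingale. For an interval $J=(s_0,s_1]$, let
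$$\Delta_J=\sum_l\mathbb E\,\mathsf{KL}\big(M_l(s_1)\,\|\,M_l(s_0)\big)=\sum_l\big(\mathsf{Ent}(X_l\mid Y_{s_0})-\mathsf{Ent}(X_l\mid Y_{s_1})\big).$$
This quantity is additive over intervals, with total at most $d\log q$.

Let $p_i^{-j}$ be the kernel of ring $i$ evaluated at the state obtained by skipping write $j$. Suppose $J$ has length $h\le1$, and let $I$ be the block of rings in $J$. We claim that, averaged over the initial state and the clocks,
$$\mathbb E(A_I+S_I)\lesssim h\Delta_J+dh^2. \tag{17}$$
We will twice use that the expected number of pairs of rings in $J$ on a common coordinate is $dh^2/2$.

**Speculation error.** Rings that are not the first on their coordinate in $J$ contribute at most $dh^2$. Suppose that ring $i$ is the first on coordinate $l$. Then the kernels $p_{i|j}$, for $a<j\le i$, are the images of the marginals $M_l$ seen at the rings $j$ under one fixed Markov kernel. This follows from (3) and (4).

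By data processing, ring $i$ contributes at most $4\sup_sH^2(M_l(s),M_l(s_0))$, where $s$ ranges from $s_0$ up to, but not including, the time of the ring. This bound is predictable. The Poisson compensation formula and Lemma A.3 give $\mathbb EA_I\lesssim h\Delta_J+dh^2$.

**Sensitivity.** Write $y^{l'\to c}$ for $y$ with coordinate $l'$ set to $c$, and define
$$\mathcal D(s)=\mathbb E\sum_{l'}\sum_{c\ne Y_{s,l'}}\frac{G(Y_{s,l'},c)}{r(s)}\sum_lH^2\big(m_l(s,Y_s),\,m_l(s,Y_s^{l'\to c})\big).$$
Counting jumps in the forward direction shows that $\int_J\mathcal D$ is the expected sum of the squared Hellinger jumps of all the $M_l$ in $J$. On any partition of $J$, the expected sum of squared Hellinger increments is at most $\Delta_J$. Refining the partition and applying Fatou's lemma gives $\int_J\mathcal D\le\Delta_J$.

Pairs $j<i$ on a common coordinate contribute at most $dh^2$ to $\mathbb ES_I$. Consider a ring $i$ at time $s$ on coordinate $l$, and an earlier ring $j\in I$ on a coordinate $l'\ne l$. Skipping write $j$ matters only if it is the latest write to $l'$ and it changed the symbol. In that case the state becomes $Y_{s-}^{l'\to c}$, where $c$ is the symbol that $l'$ held before its latest jump.

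Given $Y_s=y$, the earlier part of the reverse path is the forward chain started at $y$. The probability that the latest jump of $l'$ lies in $J$ and came from $c$ is therefore at most
$$G(y_{l'},c)\int_{s_0}^s\frac{ds'}{r(s')}\le e\,h\,\frac{G(y_{l'},c)}{r(s)} .$$
Applying the compensation formula to ring $i$ gives $\mathbb ES_I\le eh\int_J\mathcal D+dh^2$. This proves (17).

**Summation.** Bisect the horizon repeatedly until the intervals have length at most $1/(d^2\Theta)$. This takes $O(\log(d\Theta))$ levels. Complete the block tree by splitting any remaining block with several rings into nonempty parts. The number of internal nodes added is at most the number of pairs of rings that share a smallest interval, which has mean at most $1/2$.

There are $O(\Theta)$ nodes with $h>1$. On each other level, (17), Jensen's inequality and Cauchy–Schwarz give
$$\sum_I\mathbb E\sqrt{A_I+S_I}\lesssim\sqrt{\Theta d\log q}+\Theta\sqrt d .$$
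Finally, $\mathbb EK\le d\Theta$. Apply Theorem D.1 conditionally on the initial state and the clocks, with $L=\lceil\log_2(d\Theta)\rceil$, and take expectations. ∎
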